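# An angle line search gives the Sun–Liu conjugate gradient method the Chebyshev factor at nondegenerate minimizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun and Liu proposed the conjugate gradient parameter $\beta_k=\|g_k\|/(t\|d_{k-1}\|)$ with $t>1$ and asked how $t$ should be chosen. We allow every $t>0$ and stop a Goldstein line search early, when the negative gradient makes a prescribed angle with the search direction. For strictly convex quadratics of condition number at most $\kappa$, with the angle met exactly, we determine the worst-case convergence factor for every $t$. It is smallest at a single value $t\sim\sqrt{8/\kappa}$, where it equals the Chebyshev factor $(\sqrt\kappa-1)/(\sqrt\kappa+1)$. An update of $t$ that uses no spectral information gives a descent method without restarts. It is globally convergent if $f$ is bounded below and has a uniformly continuous gradient. If it converges to a point near which $f$ is $C^2$, with a positive definite Hessian of condition number $\kappa\ge3$, its asymptotic factor per iteration is at most the Chebyshev factor. In contrast, with the exact line search every fixed $t$ needs order $\kappa^{1/2+\delta}$ iterations on some quadratic in at most three variables, for an absolute constant $\delta>0$.

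*Key words and phrases.* Conjugate gradient method, Goldstein line search, angle condition, global convergence, optimal convergence factor.

---

We study the problem

$$\min f(x),\quad x\in R^n, \tag{0.1}$$

where $f$ has a continuous gradient $g$. Writing $g_k=g(x_k)$, a conjugate gradient method takes the steps

$$x_{k+1}=x_k+\alpha_kd_k, \tag{0.2}$$

$$d_1=-g_1,\qquad d_k=-g_k+\beta_kd_{k-1}\quad(k\ge2). \tag{0.3}$$

Sun and Liu [1] chose

$$\beta_k=\frac{\|g_k\|}{t\|d_{k-1}\|} \tag{0.4}$$

with $t>1$. The value $t=1$ is the average direction strategy of Sherali and Ulular [2]. For $t>1$ the angle between $d_k$ and $-g_k$ stays away from $\pi/2$. This is used in [1] to prove global convergence under the Armijo and Goldstein line searches, and linear convergence for uniformly convex $f$. The choice of $t$ is left there as an open problem.

Call $\limsup_k\|g_k\|^{1/k}$ the *convergence factor* of a run, taken as zero if the run terminates. On quadratics of condition number $\kappa$, steepest descent has worst-case factor $(\kappa-1)/(\kappa+1)$. The benchmark for all gradient methods is the Chebyshev factor

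$$\rho_*(\kappa)=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

No method whose steps lie in the span of its gradients has a dimension-independent geometric error bound with a smaller base [3, Theorem 2.1.13].

Estimates based on an angle condition treat $\beta_kd_{k-1}$ as an error and do not improve on steepest descent [1, 4]. The known worst-case bounds for the Fletcher–Reeves and Polak–Ribière–Polyak methods on smooth strongly convex functions do not improve on it either [5]. Linear conjugate gradients achieve $\rho_*$, but lose finite termination after a wrong starting direction [6, 7]. Fast nonlinear variants therefore use restarts [8, 9] or switch to accelerated gradient steps [10]. The heavy ball method has the local factor $\rho_*$ [11], but it needs spectral bounds and can fail to converge [12].

Can the formula (0.4) itself reach the Chebyshev factor? We show that the answer depends on the line search. Our line search stops before the one-dimensional minimizer, so that the angles which $-g_k$ makes with $d_{k-1}$ and with $d_k$ add up to $\pi/2$. Klessig and Polak [13] used an angle test to accept nearly exact steps. Here the angle is deliberately kept away from $\pi/2$. The results are as follows.

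(1) On strictly convex quadratics of condition number at most $\kappa$, with the angle met exactly, the worst-case factor is
$$\max\Big\{\frac{1-\omega}{1+\omega},\ \frac{\kappa\omega-1}{\kappa\omega+1}\Big\},\qquad\text{where}\quad t=\frac{2\sqrt2\,\omega}{(1-\omega)\sqrt{1+\omega^2}},\quad 0<\omega<1 .$$
The best choice is $\omega=\kappa^{-1/2}$. It gives the factor $\rho_*(\kappa)$ and needs $O(\sqrt\kappa\log(\kappa/\varepsilon))$ iterations to reduce the gradient by the factor $\varepsilon$, in any dimension.

(2) A sign test adjusts $t$ without knowledge of $\kappa$. The resulting method never restarts, decreases $f$ at every step, and keeps $d_k$ within $45^\circ$ of $-g_k$. It is globally convergent if $f$ is bounded below and $g$ is uniformly continuous. If its limit is a $C^2$ nondegenerate minimizer with Hessian condition number $\kappa\ge3$, its factor is at most $\rho_*(\kappa)$.

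(3) With the exact line search, no fixed $t$ gives an iteration bound of order $\sqrt\kappa$, even up to logarithms and even on quadratics in three variables.

All bounds count iterations. On a quadratic an iteration costs one matrix–vector product. In general the line search evaluates both $f$ and $g$ at trial points.

Section 1 states the algorithm and the identity behind its rate. Section 2 proves global convergence, and Section 3 gives the convergence factors. Section 4 treats the exact line search, and Section 5 concludes.

## 1. Algorithm

We use the following assumptions.

(H1) $f$ is continuously differentiable and bounded below on $R^n$.

(H2) $g$ is uniformly continuous on $\{x: f(x)\le f(x_1)\}$.

For $0<\psi<\pi/4$ put

$$C=\cos(\tfrac\pi4-\psi),\qquad S=\sin(\tfrac\pi4-\psi),\qquad D=C^2-S^2=\sin2\psi,\qquad \omega=\tan\psi,$$

$$\rho(\psi)=\frac SC=\frac{1-\omega}{1+\omega},\qquad t(\psi)=\frac DS=\frac{2\sqrt2\,\omega}{(1-\omega)\sqrt{1+\omega^2}}. \tag{1.1}$$

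The function $t(\psi)$ increases from $0$ to $\infty$. Along the $k$th search ray define the Goldstein quotient and the angle

$$q_k(\alpha)=\frac{f(x_k+\alpha d_k)-f(x_k)}{\alpha g_k^\top d_k},\qquad \theta_k(\alpha)=\angle\big(d_k,-g(x_k+\alpha d_k)\big).$$

**Algorithm 1.1.**

*Step 1.* Choose $x_1$, $0<\mu_1<\mu_2<1/2$ and $\bar\psi\in(0,\pi/4)$. Set $d_1=-g_1$, $\psi_2=\bar\psi$, $k=1$. The tolerances used below satisfy $0\le\epsilon_j\le\frac12\min\{\psi_j,\pi/4-\bar\psi\}$ and $\epsilon_j\to0$.

*Step 2.* If $g_k=0$, stop. Otherwise find $\alpha_k>0$ such that $q_k(\alpha_k)\ge\mu_1$ and one of the following holds:

- (a) $|\theta_k(\alpha_k)-\pi/4-\psi_{k+1}|\le\epsilon_{k+1}$;
- (b) $\theta_k(\alpha_k)<\pi/4+\psi_{k+1}$ and $q_k(\alpha_k)\le\mu_2$;
- (c) $g(x_k+\alpha_kd_k)=0$.

*Step 3.* Compute $x_{k+1}$ and $d_{k+1}$ from (0.2)–(0.4) with $t=t(\psi_{k+1})$. Set $k:=k+1$.

*Step 4.* Choose $\psi_{k+1}$ by one of the following rules, the same throughout the run, and go to Step 2.

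- *Rule F (fixed).* $\psi_{k+1}=\bar\psi$.
- *Rule A (adaptive).* $\psi_{k+1}$ is the projection onto $[\bar\psi/k,\bar\psi]$ of $\psi_k\exp(-k^{-1/3})$ if $d_k^\top(g_k-g_{k-1})<0$, and of $\psi_k\exp(k^{-2/3})$ otherwise.

Throughout the paper we write

$$G_k=\|g_k\|,\quad v_k=-\frac{g_k}{G_k},\quad u_k=\frac{d_k}{\|d_k\|},\quad s_k=\|x_{k+1}-x_k\|,\quad y_k=g_{k+1}-g_k,\quad r_k=\frac{G_{k+1}}{G_k}.$$

**Lemma 1.1.** *Under* (H1) *the algorithm is well defined. Whenever $g_k\ne0$,*

$$\angle(u_k,v_k)\le\pi/4,\qquad g_k^\top d_k\le-\|g_k\|^2. \tag{1.2}$$

*If $x_k$ was accepted by test* (a), *then $|\angle(u_k,v_k)-\pi/4+\psi_k|\le\epsilon_k$.*

*Proof.* The bounds (1.2) hold for $k=1$. Suppose they hold at $k$. For small $\alpha$ we have $q_k(\alpha)>\mu_2$ and $\theta_k(\alpha)<\pi/4+\psi_{k+1}$. By (H1), $q_k(\alpha)<\mu_2$ for large $\alpha$. The first $\alpha$ at which the gradient vanishes, or one of these two strict inequalities becomes an equality, is acceptable.

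If $g_{k+1}\neq0$, any accepted step has $\theta:=\theta_k(\alpha_k)\le\pi/4+\psi_{k+1}+\epsilon_{k+1}<\pi/2$. Hence $g_{k+1}^\top d_k<0$, which gives the second bound. The vector $u_{k+1}$ is a positive multiple of $u_k+tv_{k+1}$, so

$$\angle(u_{k+1},v_{k+1})=F(\theta):=\arctan\frac{\sin\theta}{t+\cos\theta}.$$

By (1.1), $F(\pi/4+\psi_{k+1})=\pi/4-\psi_{k+1}$. Moreover $F'(\theta)=(1+t\cos\theta)/(1+2t\cos\theta+t^2)\in(0,1)$ on $[0,\pi/2]$. The remaining assertions follow. □

**Remark 1.1.** Test (b) together with $q_k\ge\mu_1$ contains the Goldstein conditions. Suppose $\epsilon_{k+1}>0$. Call a rejected trial step too long if $q_k<\mu_1$ or $\theta_k>\pi/4+\psi_{k+1}+\epsilon_{k+1}$, and too short otherwise. The two kinds of steps can accumulate together only at a zero of $g$. Doubling followed by bisection therefore either terminates or converges to a stationary point.

The next lemma holds for every $f$. It is the reason for centering the angles at $\pi/4$.

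**Lemma 1.2.** *Let $k\ge2$, $g_{k+1}\neq0$ and $\psi_k=\psi_{k+1}=\psi$. Suppose that $\angle(u_{j-1},v_j)=\pi/4+\psi$ for $j=k,k+1$. Then $\chi_k:=v_k^\top v_{k+1}\ge0$ and*

$$u_k^\top y_k=CG_k-SG_{k+1}, \tag{1.3}$$

$$u_{k+1}^\top y_k=SG_k-CG_{k+1}+\frac DC\,G_k\chi_k, \tag{1.4}$$

$$u_{k-1}^\top y_k=SG_k-CG_{k+1}+\frac DS\,G_{k+1}\chi_k. \tag{1.5}$$

*Consequently*

$$CG_{k+1}\,u_{k+1}^\top y_k-SG_k\,u_{k-1}^\top y_k=-(CG_{k+1}-SG_k)^2. \tag{1.6}$$

*Proof.* For $j=k,k+1$, the vector $u_j$ is a positive multiple of $Su_{j-1}+Dv_j$, whose squared norm is $S^2+2DS^2+D^2=C^2$. Thus

$$v_j^\top u_{j-1}=S,\qquad v_j^\top u_j=C,\qquad Cu_j=Su_{j-1}+Dv_j. \tag{1.7}$$

The vectors $v_k$ and $v_{k+1}$ make angles $\pi/4-\psi$ and $\pi/4+\psi$ with $u_k$, so $\chi_k\ge0$. Taking the inner product of $y_k=G_kv_k-G_{k+1}v_{k+1}$ with $u_k$, with $Su_k+Dv_{k+1}$ and with $Cu_k-Dv_k$ gives (1.3)–(1.5). Eliminating $\chi_k$ gives (1.6). □

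## 2. Global convergence

**Theorem 2.1.** *Suppose* (H1) *and* (H2) *hold and Algorithm 1.1, with either rule, does not terminate. Then $g_k\to0$.*

*Proof.* By (1.2), $f(x_k)-f(x_{k+1})\ge\mu_1G_ks_k/\sqrt2$. Hence $\sum G_ks_k<\infty$.

Suppose $G_k\ge2\varepsilon>0$ infinitely often. Choose $\eta>0$ so that gradients at points of the level set less than $\eta$ apart differ by less than $\varepsilon$. Take $k_0$ with $G_{k_0}\ge2\varepsilon$ and $\sum_{k\ge k_0}G_ks_k<\varepsilon\eta$. By induction, $\sum_{j=k_0}^{k-1}s_j<\eta$ and $G_k\ge\varepsilon$ for all $k\ge k_0$. So $x_k$ converges to a nonstationary point, and $v_k$ converges to a unit vector $\bar v$.

By the mean value theorem and (1.2), $q_k(\alpha_k)\to1$. Thus all late steps are accepted by test (a). For such steps put $\theta=\angle(u_{k-1},v_k)$ and $\theta'=\angle(u_k,v_k)$. Lemma 1.1 gives $\theta\ge\pi/4$ and $\angle(u_{k-1},u_k)=\theta-\theta'\ge\psi_k$. Therefore

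$$v_k^\top(u_k-u_{k-1})=\cos\theta'-\cos\theta=\sin\frac{\theta+\theta'}2\,\|u_k-u_{k-1}\|\ge\sin\frac\pi8\,\|u_k-u_{k-1}\|.$$

For large $k$ it follows that

$$\bar v^\top(u_k-u_{k-1})\ge\tfrac14\|u_k-u_{k-1}\|\ge\tfrac12\sin(\psi_k/2).$$

Both rules give $\sum\psi_k=\infty$. This contradicts $\bar v^\top u_k\le1$. □

## 3. Linear convergence rate

### 3.1. Quadratic functions

In this subsection $f(x)=\frac12x^\top Ax$ with $\mu I\preceq A\preceq LI$, $\mu>0$ and $\kappa=L/\mu>1$. Translating the minimizer to the origin loses no generality. By the *basic method* we mean Algorithm 1.1 with Rule F, $\bar\psi=\psi$ and all $\epsilon_k=0$. We write $\rho=\rho(\psi)$.

A step with $\theta_k<\pi/2$ stops short of the one-dimensional minimizer, so its Goldstein quotient exceeds $1/2$. Hence test (b) never applies. The length $s_k$ is the unique positive zero of the concave function

$$s\mapsto-(g_k+sAu_k)^\top u_k-S\|g_k+sAu_k\|.$$

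Once $Au_k$ is known, it is found from a quadratic equation. Put

$$a_k=u_k^\top Au_k,\qquad b_k=u_k^\top Au_{k-1}.$$

**Lemma 3.1.** *For $k\ge2$, as long as the gradients involved are nonzero,*

$$\mu\cos^2\psi-L\sin^2\psi\le b_k\le L, \tag{3.1}$$

*and $\rho r_k<1$ and*

$$r_kb_{k+1}=\rho b_k-a_k\frac{(r_k-\rho)^2}{1-\rho r_k}. \tag{3.2}$$

*If $b_k\ge0$, then*

$$G_k\le\Big(1+\sqrt{\tfrac12(k-2)\kappa\tan2\psi}\Big)^2\rho^{k-2}G_2. \tag{3.3}$$

*Proof.* We have $\angle(u_{k-1},u_k)=2\psi$ and

$$4b_k=(u_k+u_{k-1})^\top A(u_k+u_{k-1})-(u_k-u_{k-1})^\top A(u_k-u_{k-1}),$$

which gives (3.1). Since $y_k=s_kAu_k$, equation (1.3) reads $s_ka_k=CG_k(1-\rho r_k)$. In particular $\rho r_k<1$. Dividing (1.6) by $CG_ks_k$ gives (3.2).

Let $\Gamma_j=\rho^{-j}G_j$. Then (3.2) becomes

$$\Gamma_jb_j-\Gamma_{j+1}b_{j+1}=\frac{a_j\rho}{1-\rho r_j}\cdot\frac{(\Gamma_{j+1}-\Gamma_j)^2}{\Gamma_j}\ \ge\ \frac{4\mu\rho}{1-\rho^2}\big(\sqrt{\Gamma_{j+1}}-\sqrt{\Gamma_j}\big)_+^2 .$$

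The inequality uses the fact that $r_j>\rho$ whenever $\Gamma_{j+1}>\Gamma_j$. Sum over $2\le j<k$. If $b_k\ge0$, the left side sums to at most $L\Gamma_2$. Since $(1-\rho^2)/(4\rho)=\frac12\tan2\psi$, the Cauchy–Schwarz inequality yields (3.3). □

**Theorem 3.2.** *Let $\kappa\ge2$ and $\tan\psi=\kappa^{-1/2}$, that is,*

$$t=t_*(\kappa):=\frac{2\sqrt{2\kappa}}{(\sqrt\kappa-1)\sqrt{\kappa+1}}.$$

*In every dimension and from every starting point, the basic method satisfies*

$$\|g_k\|\le4\kappa k\,\rho_*(\kappa)^{k-2}\|g_1\|,\qquad k\ge2.$$

*Proof.* Here $\rho=\rho_*(\kappa)$, and (3.1) gives $b_k\ge0$ for all $k$. Also $\frac12\kappa\tan2\psi=\kappa^{3/2}/(\kappa-1)\le2\sqrt\kappa$. So the squared factor in (3.3) is at most $4k\sqrt\kappa$. Finally, $f(x_2)\le f(x_1)$ implies $G_2\le\sqrt\kappa\,G_1$. □

We now find the worst case for every $t$.

**Theorem 3.3.** *Let $0<\psi<\pi/4$, $\omega=\tan\psi$ and $\kappa>1$. The supremum of the convergence factor of the basic method, over all strictly convex quadratics of condition number at most $\kappa$ and all starting points, is*

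$$\max\Big\{\frac{1-\omega}{1+\omega},\ \frac{\kappa\omega-1}{\kappa\omega+1}\Big\}. \tag{3.4}$$

*The supremum is the same in every dimension $n\ge2$. Its minimum over $t$ is $\rho_*(\kappa)$, attained only at $t=t_*(\kappa)$.*

*Proof.* **Upper bound.** Consider an infinite run. If $b_k\ge0$ for all $k$, then (3.3) bounds the factor by $\rho$.

Suppose instead that $b_k<0$ for some $k$. By (1.5) and $\chi_k\geq0$, we have $CG_{k+1}-SG_k\ge s_k|b_k|$. Subtracting (1.4) from (1.5) gives

$$b_k-b_{k+1}=\frac{D}{CS}\,\chi_k\,\frac{CG_{k+1}-SG_k}{s_k}\ge\frac D{CS}\,\chi_k|b_k|.$$

From then on $b_k$ decreases. By (3.1) it has a limit $b<0$, and so $\chi_k\to0$. Equations (1.3) and (1.5) now give $b(1-\rho r_k)=a_k(\rho-r_k)+o(1)$. Therefore

$$r_{k-1}r_k=\frac{\rho a_{k-1}-b_k}{a_{k-1}-\rho b_k}\cdot\frac{\rho a_k-b_k}{a_k-\rho b_k}+o(1). \tag{3.5}$$

Choose orthonormal coordinates in the plane of $u_{k-1}$ and $u_k$ so that these vectors are $(\cos\psi,\pm\sin\psi)$. Let $\begin{pmatrix}P&R\\R&Q\end{pmatrix}$ be the compression of $A$ to this plane, with eigenvalues $\lambda_1\le\lambda_2$. The condition $b_k<0$ means $P<\omega^2Q$. The two fractions in (3.5) equal

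$$\frac{\omega Q-P\pm(1-\omega)R}{\omega Q+P\pm(1+\omega)R}.$$

Their product is $1-4\omega\lambda_1\lambda_2/E$, where $E=(P+\omega Q)^2-(1+\omega)^2R^2>0$.

Put $e=P-\lambda_1=\lambda_2-Q\ge0$. Then

$$R^2=e(Q-\lambda_1)\ge(1-\omega^2)eQ,\qquad P+\omega Q=\lambda_1+\omega\lambda_2+(1-\omega)e.$$

Hence

$$(P+\omega Q)^2-(\lambda_1+\omega\lambda_2)^2\le2(1-\omega)e(P+\omega Q)\le2\omega(1-\omega^2)eQ\le(1+\omega)^2R^2,$$

which says that $E\le(\lambda_1+\omega\lambda_2)^2$. Since $1<\omega\lambda_2/\lambda_1\le\kappa\omega$, we obtain

$$r_{k-1}r_k\le\Big(\frac{\omega\lambda_2-\lambda_1}{\omega\lambda_2+\lambda_1}\Big)^2+o(1)\le\Big(\frac{\kappa\omega-1}{\kappa\omega+1}\Big)^2+o(1).$$

**Lower bound.** Take $A=\operatorname{diag}(1,1+\eta)$ with small $\eta>0$, and let $g_1$ not be an eigenvector. Then $g_2\neq0$. For $k\ge2$, the components of $g_k$ and $g_{k+1}$ orthogonal to $u_k$ have norms $SG_k$ and $CG_{k+1}$. They differ by at most $\eta s_k\le\eta G_k$. Thus $r_k\ge\rho-\eta/C$, and we let $\eta\to0$.

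If $\kappa\omega>1$, take $A=\operatorname{diag}(1,\kappa)$ and $g_1=-(\cos\psi,\sin\psi)$. The first step ends with $v_2=(1,-1)/\sqrt2$, so $u_2=(\cos\psi,-\sin\psi)$. For $s\cos\psi=2/(1+\kappa\omega)$ we have

$$(1,-1)-sAu_2=\frac{\kappa\omega-1}{\kappa\omega+1}\,(1,1).$$

So the second step ends in the mirror image of the previous configuration, scaled by this factor. The pattern repeats forever. Both examples embed in any higher dimension.

The first entry of (3.4) decreases in $\omega$ and the second increases. They agree at $\omega=\kappa^{-1/2}$. □

**Remark 3.1.** As $t\to\infty$, the basic method becomes steepest descent with exact line search, and (3.4) becomes $(\kappa-1)/(\kappa+1)$. The monotonicity of $b_k$ in the second case of the proof parallels Akaike's analysis of that method [14]. The range $t>1$ of [1] corresponds to $\omega>2-\sqrt3$. It excludes the optimum as soon as $\kappa\ge(2+\sqrt3)^2\approx13.9$.

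### 3.2. General functions

We add a local assumption.

(H3) The iterates converge to a point $x^*$ near which $f$ is $C^2$, and $A=\nabla^2f(x^*)$ is positive definite. Its extreme eigenvalues are $\mu$ and $L$, and $\kappa=L/\mu$.

If $f$ is uniformly convex and $C^2$, then (H1) and (H2) hold, and (H3) follows from Theorem 2.1 for every starting point.

**Theorem 3.4.** *Suppose* (H1)–(H3) *hold and Algorithm 1.1 does not terminate. Use either Rule A, or Rule F with $\tan\bar\psi\le\kappa^{-1/2}$. Then*

$$\limsup_{k\to\infty}\|x_k-x^*\|^{1/k}=\limsup_{k\to\infty}\|g_k\|^{1/k}\le\max\{\rho_*(\kappa),\rho(\bar\psi)\}.$$

*In particular, Rule A with $\bar\psi=\pi/6$ has factor at most $\rho_*(\kappa)$ whenever $\kappa\ge3$.*

*Proof.* By Theorem 2.1, $g(x^*)=0$, so the two upper limits agree. Define $a_k$ and $b_k$ with the matrix $A$, and put $\psi^*=\min\{\bar\psi,\arctan\kappa^{-1/2}\}$. We must bound the factor by $\rho(\psi^*)$.

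**Step 1: the angle test is eventually in force.** We have $y_k=s_k(Au_k+o(1))$. Since $g_{k+1}^\top u_k<0$,

$$s_k(a_k+o(1))\le-g_k^\top u_k\le G_k. \tag{3.6}$$

Taylor's formula gives

$$q_k(\alpha_k)=1-\frac{s_k(a_k+o(1))}{-2g_k^\top u_k}\ge\frac12-o(1).$$

So all late steps are accepted by test (a). Lemma 1.1 gives $\angle(u_{k-1},u_k)=2\psi_k+o(1)$. As in (3.1),

$$b_k\ge\mu\cos^2\psi_k-L\sin^2\psi_k-o(1). \tag{3.7}$$

**Step 2: the parameters.** We claim that

- $\liminf\psi_k\ge\psi^*$;
- $\psi_{k+1}-\psi_k\to0$;
- for every $\eta>0$, the set $\{k:b_k<-\eta\}$ has density zero.

For Rule F this is immediate from (3.7).

For Rule A the second claim is clear. The sign test concerns $u_k^\top y_{k-1}/s_{k-1}=b_k+o(1)$. Fix $\psi'<\psi^*$. By (3.7), for large $k$ this quantity is positive whenever $\psi_k\le\psi'$. Since $\sum k^{-2/3}=\infty$, the parameter eventually rises above $\psi'$. Afterwards it can fall below $\psi'$ only by amounts tending to zero. This proves the first claim.

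The lower bound $\bar\psi/k$ is therefore eventually inactive. Let $I_N$ be the set of $k\le N$ at which the test is negative. Summing the increments of $\log\psi_k$ gives

$$\sum_{k\in I_N}k^{-1/3}\le3N^{1/3}+O(1).$$

Thus $|I_N|=O(N^{2/3})$, which proves the third claim.

**Step 3: the rate.** By (3.6), $s_k/G_k\le2/\mu$ for large $k$, so $r_k$ is bounded. The angle between $g_k$ and $g_{k+1}$ is at least $\psi_{k+1}/2$. Hence $\|y_k\|\ge G_k\sin(\psi_{k+1}/2)$, and $s_k/G_k$ is also bounded away from zero.

The relations (1.7) hold for $j=k,k+1$ with errors $o(1)$, if $C,S,D$ are evaluated at $\psi_k$. So (1.6) holds with error $o(G_k^2)$. Dividing by $CG_ks_k$ and writing $\rho_k=\rho(\psi_k)$, we get

$$r_kb_{k+1}\le\rho_kb_k-\frac\mu4(r_k-\rho_k)^2+o(1).$$

Fix $\eta>0$. Add $2\eta r_k$ to both sides and maximize over $r_k-\rho_k$ on the right. This gives

$$r_k(b_{k+1}+2\eta)\le\rho_k(b_k+2\eta)+\frac{4\eta^2}\mu+o(1).$$

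Let $B_k=\max\{b_k+2\eta,\eta\}$, so that $\eta\le B_k\le L+2\eta$. If $b_k\geq-\eta$ and $b_{k+1}\ge-\eta$, then

$$\frac{G_{k+1}B_{k+1}}{G_kB_k}\le\rho(\psi^*)+\frac{4\eta}\mu+o(1).$$

At the remaining indices, which have density zero, this ratio is bounded above. Multiplying these inequalities gives $\limsup G_k^{1/k}\le\rho(\psi^*)+4\eta/\mu$. Let $\eta\to0$. □

## 4. The exact line search

We now use (0.2)–(0.4) with a fixed $t>0$ and the exact line search.

**Theorem 4.1.** *There are absolute constants $\delta,c_0>0$ and $\kappa_0$ with the following property. For every $\kappa\ge\kappa_0$ and every $t>0$, there are a positive definite $A$ of order at most three and condition number at most $\kappa$, and a point $x_1\neq0$, such that for $f(x)=\frac12x^\top Ax$,*

$$f(x_k)\ge\tfrac14f(x_1)\qquad\text{for all }k\le c_0\kappa^{1/2+\delta}.$$

Put $\phi=\arctan t$, $c=\cos\phi$ and $\sigma=\sin\phi$. Since $g_k\perp u_{k-1}$, for $k\ge2$ we have

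$$u_k=cu_{k-1}+\sigma v_k,\qquad s_k=\frac{\sigma G_k}{a_k},\qquad f(x_k)-f(x_{k+1})=\frac{\sigma^2G_k^2}{2a_k}. \tag{4.1}$$

Two variables suffice outside the range

$$\kappa^{-1/2-\delta}\le\sigma^2\le\kappa^{-1/2+\delta}. \tag{4.2}$$

Inside this range the iterates will circle an ellipse in two variables. A third variable of large curvature is used to waste iterations where the progress is smallest.

Assume (4.2) and set

$$m=\lceil\kappa^{2\delta}\rceil,\quad\lambda=\frac m\kappa,\quad B=\lambda\operatorname{diag}(1,1/m),\quad A=\operatorname{diag}(B,1),\quad\nu=\frac{20\lambda}\sigma .$$

We write $O^*(\sigma^j)$ for a quantity bounded by $m^K\sigma^j$, where $K$ is an absolute constant independent of $\delta$. Thus $\lambda=O^*(\sigma^4)$ and $\nu=O^*(\sigma^3)$. Only finitely many exponents $K$ occur. We choose $\delta$ so small that $m^K\sigma\to0$ as $\kappa\to\infty$ for all of them, and then take $\kappa$ large.

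Split vectors into the first two coordinates and the third, writing $g=(h,z)$ and $u=(w,\ell)$. A *state* is a pair $(x_k,u_{k-1})$ with $\|u_{k-1}\|=1$ and $g_k\perp u_{k-1}$. If $h\neq0$, its *heading* $\vartheta$ is defined by

$$e=-h/\|h\|=(-\sin\vartheta,\cos\vartheta),\qquad p=(\cos\vartheta,\sin\vartheta).$$

A state is *flat* if $h\ne0$, $|z|\le2\|h\|$, $|\ell|\le\nu$ and $p^\top w>0$. Orthogonality then gives

$$u=(p,0)+O^*(\sigma^3). \tag{4.3}$$

A *crossing arc* is a continuous arc of flat states along which $z/\|h\|$ runs from one end of $[-2,2]$ to the other. Finally, let

$$R_j=(1+c^2+\dots+c^{2j-2})^{1/2},\qquad\Phi_j=\arcsin(\sigma R_j).$$

For $j\le m^4$ we have $\sigma\le\Phi_j\le2\sigma\sqrt j$.

**Lemma 4.2.** *Let $1\le T\le m^4$. Every crossing arc has a subarc whose image under $T$ iterations is a crossing arc. For each state of this subarc, these iterations increase the heading $\vartheta$ by $\Phi_T+O^*(\sigma^3)$ and multiply $f$ by at least*

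$$1-\frac{2\Phi_T^2}{mW^2},\qquad W=\cos^2\vartheta+\frac{\sin^2\vartheta}m .$$

*Proof.* Number the states $(x_j,u_{j-1})$ from $j=1$. Let $e,p$ and $H=\|h_1\|$ refer to the first state. Identify the plane spanned by $(e,0)$ and $(0,0,1)$ with $\mathbb C$, these vectors being $1$ and $i$. Let $U_j$ and $V_j$ be the projections of $u_j/\sigma$ and $v_j$ onto this plane. Then

$$U_j=cU_{j-1}+V_j,\qquad U_0=O^*(\sigma^2),\qquad V_1=\exp(i\gamma_1),\quad\tan\gamma_1=-z_1/H .$$

**Step 1: a model orbit.** Put $\phi_j=\arcsin(1/R_j)$ and $\gamma_{j+1}=\gamma_j+(-1)^j\phi_{j+1}$. Then

$$R_{j+1}\exp(i\gamma_{j+1})=\exp(i\gamma_j)\big(cR_j+(-1)^ji\big).$$

Use $\eta=\gamma_T$ as the parameter. For $\eta=0$ and $j<T$,

$$(-1)^{j-1}\gamma_j=\phi_{j+1}-\phi_{j+2}+\dots\pm\phi_T\in[\tfrac14m^{-6},\,0.9].$$

Indeed, $\phi_2=\arctan(1/c)<0.9$ and $\phi_T\ge m^{-2}$, while $\phi_l-\phi_{l+1}\ge1/R_l-1/R_{l+1}\ge\frac14T^{-3/2}$ for $l<T$.

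Changing $\eta$ shifts all the $\gamma_j$ by the same amount. Since $\tan1<2$, there is a subarc on which $\eta$ runs across $[-m^{-7},m^{-7}]$. On this subarc,

$$m^{-7}\le(-1)^{j-1}\gamma_j\le1\qquad(j<T).$$

**Step 2: the true orbit follows the model.** Write $U_j=R_j'\exp(i\gamma_j')$. We show by induction, for $j\le T$, that

$$\|h_j-h_1\|\le64(j-1)m^{24}\lambda H/\sigma,\qquad G_j\le m^{10}H, \tag{4.4}$$

$$|R_j'-R_j|\le j\Delta,\qquad|\gamma_j'-\gamma_j|\le j^2\Delta, \tag{4.5}$$

with a fixed $\Delta=O^*(\sigma^2)$. Note that (4.4) gives $h_j=h_1+O^*(\sigma^3)H$.

The case $j=1$ is clear. Suppose the bounds hold at some $j<T$. Then $\frac12\le R_j'\le m^2+1$ and $(-1)^{j-1}\sin\gamma_j'\ge m^{-7}/4$. So $|\ell_j|\ge\sigma m^{-7}/8$, and

$$s_j\le\sigma G_j/\ell_j^2\le64m^{24}H/\s_*,\qquad\text{with } \s_*=\sigma .$$

Since $\|h_{j+1}-h_j\|\le\lambda s_j$, this proves the first part of (4.4) at $j+1$. Orthogonality gives

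$$|z_{j+1}\ell_j|=|h_{j+1}^\top w_j|\le\sigma(m^2+2)H,$$

which proves the second part.

The component of $v_{j+1}$ along $(p,0)$ is $O^*(\sigma^3)$. Therefore $|V_{j+1}|=1+O^*(\sigma^3)$. By orthogonality, $\operatorname{Re}(V_{j+1}\overline{U_j})=O^*(\sigma^2)$. Thus $V_{j+1}=\pm i\exp(i\gamma_j')+O^*(\sigma^2)$. Since $\operatorname{Re}V_{j+1}>0$, the sign is $(-1)^j$. Hence

$$U_{j+1}=\exp(i\gamma_j')\big(cR_j'+(-1)^ji\big)+O^*(\sigma^2),$$

with an error bound independent of $j$ and $\Delta$. Both the modulus and the argument of $cR+i$ are $1$-Lipschitz in $R$. So (4.5) follows at $j+1$ if $\Delta$ is a large enough multiple of this error bound.

**Step 3: the last iteration.** We have $U_T=R_T\exp(i\eta)+O^*(\sigma^2)$. So $\ell_T=\sigma\operatorname{Im}U_T$ has opposite signs, and modulus greater than $\nu$, at the two ends of the subarc. Restrict to a subarc on which $\ell_T$ runs across $[-\nu,\nu]$. Because $\|u_T-u_0\|\le2T\sigma$, on this subarc

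$$u_T=(p\cos\Phi_T+e\sin\Phi_T,\,0)+O^*(\sigma^3). \tag{4.6}$$

Also $\lambda/m\le a_T\le\lambda+\nu^2\le2\lambda$. Consequently

$$\|h_{T+1}-h_T\|\le m\sigma G_T=O^*(\sigma)H .$$

It follows that $0<\|h_{T+1}\|\le2G_T$, and that the orientation condition $p^\top w>0$ holds at the new state.

At the ends of the subarc, $s_T|\ell_T|\ge\sigma G_T\nu/(2\lambda)=10G_T$. So there $z_{T+1}=z_T+s_T\ell_T$ has the sign of $\ell_T$ and modulus at least $9G_T$. A further restriction makes the image a crossing arc. The assertion about headings follows from (4.3) and (4.6).

**Step 4: the decrease.** Initially $2f\ge h_1^\top B^{-1}h_1=mWH^2/\lambda$. The first $T-1$ iterations reduce $2f$ by $\sum_{j<T}\sigma G_js_j=O^*(1)H^2$, which is a fraction $O^*(\sigma^4)$ of it.

For the last iteration, (4.4) and (4.6) give

$$\sigma G_T=-g_T^\top u_T=H(\sin\Phi_T+O^*(\sigma^3)),\qquad a_T\ge\lambda(W+O^*(\sigma)).$$

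Since $1/m\le W\le1$, equation (4.1) bounds the total relative decrease by $2\Phi_T^2/(mW^2)$. □

*Proof of Theorem 4.1.* **Case 1: $\sigma^2<\kappa^{-1/2-\delta}$.** Take $A=\operatorname{diag}(1,9)$ and $g_1=(1,1)$. The first iteration multiplies $f$ by $16/25$. By (4.1), every later one multiplies it by at least $1-9\sigma^2$.

**Case 2: $\sigma^2>\kappa^{-1/2+\delta}$.** Take $A=\operatorname{diag}(1/\kappa,1)$ and $g_1=-(\cos\frac\phi2,\sin\frac\phi2)$. Since $\kappa\tan^2\frac\phi2>1$, induction gives

$$u_k=\big(\cos\tfrac\phi2,(-1)^{k-1}\sin\tfrac\phi2\big),\qquad v_k=\big(\sin\tfrac\phi2,(-1)^{k-1}\cos\tfrac\phi2\big)\qquad(k\ge2).$$

The relative decrease of $f$ is at most $4/(\kappa\sigma^2)$ in the first iteration. Afterwards it is at most $\sigma^2/(\kappa\sin^4\frac\phi2)\le16/(\kappa\sigma^2)$.

**Case 3: (4.2) holds.** We first produce a crossing arc. Take $g_1=(1,1,z_1)$ and vary $z_1$ so that $\ell_1$ runs across $[-\nu,\nu]$. Then $\lambda/3\le a_1\le2\lambda$ and $2f(x_1)\ge m/\lambda$. Thus

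$$f(x_2)\ge(1-9/m)f(x_1)\ge\tfrac12f(x_1).$$

We have $\|h_2\|\le4G_1$ and $z_2=(s_1-G_1)\ell_1$, with $s_1=G_1/a_1$. If $h_2=0$, orthogonality would give $z_2=0$, contradicting $f(x_2)>0$. At the two ends, $z_2$ has opposite signs and modulus greater than $8G_1$. Restrict to a subarc on which $z_2/\|h_2\|$ runs across $[-2,2]$.

On this subarc $|p^\top w|\ge1/2$, so $p^\top w$ has constant sign. Reflecting the second coordinate if necessary, we obtain a crossing arc. By (4.3), its headings are within $O^*(\sigma^3)$ of a constant $\bar\vartheta_0$.

Define nominal headings by $\bar\vartheta_{j+1}=\bar\vartheta_j+\Phi_{T_j}$, where

$$T_j=\begin{cases}m^4,&\bar\vartheta_j\in[0,\pi/4)\pmod\pi,\\ 1,&\text{otherwise.}\end{cases}$$

Apply Lemma 4.2 with $T_0,T_1,\dots$ as long as the total nominal advance is at most $\Theta=1/(128m\sigma)$. Choose $x_1$ in the last of the resulting nested subarcs. There are at most $\sigma^{-2}$ blocks, so the true and nominal headings differ by $O^*(\sigma)$ throughout.

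In a long block $W\ge1/4$ and $\Phi_{T_j}\le2m^2\sigma$. In a short block $W\ge1/m$ and $\Phi_{T_j}\le2\sigma$. Either way, the relative decrease is at most $64m\sigma\Phi_{T_j}$. These bounds sum to at most $1/2$, so $f\ge\frac14f(x_1)$ throughout.

Since $\Theta\to\infty$, the long blocks account for an advance of at least $\Theta/5$. The number of iterations is therefore at least

$$\frac\Theta5\cdot\frac{m^4}{2m^2\sigma}=\frac m{1280\sigma^2}\ge\frac{\kappa^{1/2+\delta}}{1280}.\qquad\square$$

**Remark 4.1.** On a quadratic, the exact step satisfies the Goldstein conditions whenever $\mu_1\le1/2\le\mu_2$, as in the experiments of [1]. It also satisfies the strong Wolfe conditions with $\mu_1\le1/2$. So for no fixed $t$ do these conditions alone guarantee the order obtained in Theorem 3.2.

## 5. Conclusions

With the angle line search, the choice of $t$ in (0.4) has an exact worst-case answer on strictly convex quadratics. The optimal value is $t_*(\kappa)\sim\sqrt{8/\kappa}$, and it yields the Chebyshev factor. A sign test recovers this factor asymptotically at $C^2$ nondegenerate minimizers with $\kappa\ge3$, without knowing $\kappa$. The exact line search is worse by a power of $\kappa$ for every fixed $t$.

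For nonquadratic functions our factor is asymptotic, and we do not bound the number of evaluations per line search. The proof of Theorem 4.1 gives a very small $\delta$, and the true exponent for the exact line search remains open. No numerical experiments were carried out.
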